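\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The cost of discrete observations\\ in predicting path-dependent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
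\maketitle

\begin{abstract}
In this paper, we determine how much accuracy is lost when a process driven by fractional Brownian motion is predicted from $N$ equally spaced observations instead of its whole history. For the fractional Brownian motion, the fractional Ornstein-Uhlenbeck process and their strictly monotone transforms, with Hurst index $H\ne1/2$, the loss in mean square error is asymptotic to an explicit constant over $N$. The constant comes entirely from the two ends of the observation window. This law fails for the nonnegative fractional Cox-Ingersoll-Ross process, the squared positive part of a fractional Ornstein-Uhlenbeck process with $H>1/2$. We prove that its loss is $N^{-H}$ up to logarithmic factors. The slower rate is caused by short positive excursions that fall between two observation times.
\end{abstract}

\section{Introduction}

Processes driven by the fractional Brownian motion (fBm) $B^H$ are used to model systems with memory, such as volatility and anomalous diffusion. The best forecast of such a process depends on its whole history, while in practice the history is recorded at finitely many times. \citet{ZH} proposed to learn the forecast from these discrete observations by a deep neural network. They proved consistency for each fixed number $N$ of observations, and they used large $N$ to approximate the forecast based on continuous observations. The error of this last step cannot be removed by any amount of training, and they did not quantify it.

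Our aim is to find this error. For a process $R$ and times $0<s<T$, we study
\[
\Delta_N:=\E\Big(\E\big[R_T\mid\cF^{C,R}_s\big]-\E\big[R_T\mid\cF^{D,R,N}_s\big]\Big)^2,
\]
where $\cF^{C,R}_s=\sigma\{R_t,\ t\le s\}$, $\cF^{D,R,N}_s=\sigma\{R_{t_1},\dots,R_{t_N}\}$ and $t_i=is/N$. It is the increase of the optimal mean square error (MSE) caused by sampling. As in \citet{ZH}, we consider
\begin{equation}\label{model}
R_t=f(A_t),\qquad \mathrm{d}A_t=-\lambda A_t\dd t+\mathrm{d}B^H_t,\qquad A_0=a_0,\qquad\lambda\ge0 .
\end{equation}
The choice $f(x)=x$ gives the fBm and the fractional Ornstein-Uhlenbeck (fOU) process. Their last example is a fractional Cox-Ingersoll-Ross (fCIR) process with $H>1/2$. In their analysis it takes values in $[0,\infty)$, and the observation $R_t=0$ means only that $A_t\le0$. This corresponds to $f(x)=\sigma^2(x^+)^2/4$ with $a_0>0$, and we call it the nonnegative fCIR process. Here the Gaussian process $A$ is visible only on a random set with a fractal boundary.

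We obtain two different answers. If $f$ is strictly monotone and $H\ne1/2$, then $N\Delta_N$ has an explicit positive limit (Proposition~\ref{sharp}). The grid enters this limit only through the number
\begin{equation}\label{theta}
\theta_H:=\frac1\pi\int_0^\infty\frac{\log\gamma_H(x)}{x^2}\dd x,\qquad
\gamma_H(x):=4\sin^2\frac x2\;|x|^{2H-1}\sum_{k\in\mathbb Z}|x+2\pi k|^{-2H-1}.
\end{equation}
For the nonnegative fCIR process with $H>1/2$, on the other hand, Propositions~\ref{upper} and~\ref{lower} give
\begin{equation}\label{twosided}
c\,N^{-H}(\log N)^{-1/2}\le\Delta_N\le C\,N^{-H}\log N\qquad\text{for large }N.
\end{equation}

For continuous observations, the predictor of the fBm was found by \citet{GN} and extended to all $H$ by \citet{PT01}. \citet{Du} and \citet{FKZ} treated related processes, including the fOU process. These formulas use the whole underlying Gaussian path. We know of no such formula when only its positive part is observed.

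For discrete observations, \citet{Ga} and \citet{WYZ} discussed the optimal predictor of the fBm and its advantage over discretized continuous-time formulas. The closest asymptotic results concern one-step prediction with a fixed mesh and a growing window. There the relative excess error is asymptotic to $(H-\frac12)^2/n$, as shown by \citet{In} for FARIMA processes and by \citet{CK} for fractional Gaussian noise. They compare a finite sample with an infinite sample, whereas we compare it with the continuous path at a fixed horizon. Integrals of the fBm with regular weights are approximated with MSE of order $N^{-2H-1}$ \citep{St,Ne}. The prediction weights are singular, and the resulting order $1/N$ parallels the finite element estimates of \citet{AB}, which do not identify a constant. The number $\theta_H$ is analogous to the continuity corrections for Brownian barriers of \citet{Si} and \citet{BGK}. Finally, the scale $N^{-H}$ is familiar from the discretization of maxima \citep{AGP,BMNZ,BJ}. To our knowledge, neither the limit of $N\Delta_N$ nor any rate for the nonnegative fCIR process has been obtained before.

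The rest of the paper has four sections. Section~\ref{sec2} collects facts on the fBm, Sobolev norms and prediction weights. Section~\ref{sec3} contains the main results, Section~\ref{sec4} discusses two examples, and Section~\ref{sec5} concludes. Two technical lemmas are proved in Appendix~\ref{app}.

\section{Fractional Brownian motion, Sobolev norms and prediction weights}\label{sec2}

Throughout, $H\in(0,1)\setminus\{1/2\}$ and
\[
d=H-\tfrac12,\quad a=H+\tfrac12,\quad h=s/N,\quad c_H=\Gamma(2H+1)\sin\pi H,\quad\kappa_H=\sqrt{c_H}/\Gamma(a).
\]
Positive constants $c,C$ may change from line to line and never depend on $N$, which is taken large. The norm and inner product of $L^2(\PP)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

\subsection{Fractional Brownian motion}

Let $B=B^H$ be a two-sided fBm. Let $\HH$ be the closed span of all $B_t$, and $\HH_s$ that of $B_t$, $0\le t\le s$. We use three standard representations \citep[see, e.g.,][]{PT17}. First, $B_t\mapsto e^{-itx}-1$ extends to an isometry from $\HH$ into $L^2(\R,c_H|x|^{-2a}\mathrm{d}x/2\pi)$. Second, $B_t=\kappa_H\int((t-v)_+^d-(-v)_+^d)\dd W_v$ for a Brownian motion $W$. Third, for $t\ge0$ we have $B_t=\int_0^tK_H(t,v)\dd W'_v$, where the Brownian motion $W'$ generates the same filtration as $(B_t)_{t\ge0}$ and
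\begin{equation}\label{kernel}
K_H(t,v)=\kappa_Hv^{-d}\Big[t^d(t-v)^d-d\int_v^tz^{d-1}(z-v)^d\dd z\Big].
\end{equation}

Put $\bar A=A-\E A$. For $\xi\in\HH$, define
\[
\xi^B(t)=\langle\xi,B_t\rangle,\qquad\xi^A(t)=\langle\xi,\bar A_t\rangle,\qquad\text{so that}\qquad\xi^B(t)=\xi^A(t)+\lambda\int_0^t\xi^A\quad(t\ge0).
\]
By the first representation, $\xi\mapsto\xi^B$ is an isometry onto the space of functions $u$ with $u(0)=0$ and
\[
|u|_a^2:=\frac1{2\pi c_H}\int_\R|x|^{2d}\,|\widehat{u'}(x)|^2\dd x<\infty .
\]
In particular, $|u(t)-u(t')|\le|u|_a|t-t'|^H$. The Cameron-Martin formula states that the law of $A+\xi^A$ is the law of $A$ under $e^{\xi-\|\xi\|^2/2}\PP$. It implies that, for every Borel set $\Theta$ of paths and every $L$,
\begin{equation}\label{CM}
\PP(A+\xi^A\in\Theta,\ \xi\le L)\le e^{L+\|\xi\|^2/2}\,\PP(A\in\Theta).
\end{equation}

\subsection{Sobolev norms}

For an interval $I$, let
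\[
[u]_I^2=\iint_{I^2}\frac{|u(x)-u(y)|^2}{|x-y|^{1+2a}}\dd x\dd y\quad(H<\tfrac12),\qquad
[u]_I^2=\iint_{I^2}\frac{|u'(x)-u'(y)|^2}{|x-y|^{1+2d}}\dd x\dd y\quad(H>\tfrac12).
\]
Then $[u]_\R$ is a constant multiple of $|u|_a$, and $[u]_I^2$ is superadditive in $I$. We call the intervals $[ih,(i+1)h]$ cells, and write $u^\lin$ for the piecewise linear interpolant of $u$ on $h\mathbb Z$. For a weight $w$, put
\[
\cN_h(w)^2=\sum_{\text{cells }I}\Big(\int_I|w(t)|\dist(t,h\mathbb Z)^H\dd t\Big)^2 .
\]
Since $a-H=1/2$ and $2a>1$, we have $\cN_h(t_+^{-a})=Ch^{1/2}$ with $C<\infty$.

\begin{lemma}\label{cells}
Let $K$ be a finite union of cells, $u$ a continuous function, $S^2=\sum_{I\subset K}[u]_I^2$ and $z=(u-u^\lin)\one_K$. Then
\[
|z|_a\le CS,\qquad\|z\|_{L^2(\R)}\le Ch^aS,\qquad\int|wz|\le C\cN_h(w)S,
\]
where $C$ depends only on $H$. Consequently, $\|\int w\,(B-B^\lin)\dd t\|\le C\cN_h(w)$.
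\end{lemma}
\begin{proof}
For $1/2<a<3/2$, extension by zero is bounded from the functions in $H^a(0,1)$ that vanish at both ends into $H^a(\R)$ \citep[Chapter~1, Section~11]{LM}. Together with the Poincar\'e inequality and scaling, this gives $|z\one_I|_a\le C[u]_I$. Hence $|z(t)|\le C[u]_I\dist(t,h\mathbb Z)^H$ on $I$, which yields the second and third bounds. For almost every $(x,y)$, at most two cells contribute to the integrand of $[z]_\R^2$. So $[z]^2_\R\le2\sum_I[z\one_I]_\R^2$, which is the first bound. The last claim follows by taking $u=\xi^B$ with $\|\xi\|=1$.
\end{proof}

\begin{lemma}\label{compact}
There is a compact operator $\cV$ on $\HH_s$ such that $I+\cV$ is invertible and $((I+\cV)\eta)^A=\eta^B$ on $[0,s]$. In particular, $[\xi^A]_{[0,s]}\le C\|\xi\|$, and every $u$ with $u(0)=0$ and $|u|_a<\infty$ agrees on $[0,s]$ with $\xi^A$ for a unique $\xi\in\HH_s$, where $\|\xi\|\le C|u|_a$.
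\end{lemma}
\begin{proof}
Define $\cV$ by $(\cV\eta)^B(t)=\lambda\int_0^t\eta^B$ on $[0,s]$. For $\|\eta\|\le1$, these functions vanish at $0$ and are bounded in $C^{1+H}[0,s]$, which embeds compactly in $H^a(0,s)$. Thus $\cV$ is well defined and compact. The map $u\mapsto u+\lambda\int_0^\cdot u$ is injective by Gronwall's lemma. This gives the identity, and the Fredholm alternative gives the invertibility.
\end{proof}

\subsection{Prediction weights}

Let $Y=\E[\bar A_T\mid\cF_s^{C,A}]\in\HH_s$. We assume that $f$ has polynomial growth. Then
\[
G:=\E\big[R_T\mid\cF_s^{C,A}\big]=g(Y),\qquad g(y):=\E f(y+A_T-Y),
\]
and $g$ is smooth with derivatives of polynomial growth. Put $q(z)=z^de^{-\lambda(T-z)}$. The prediction formula of \citet{GN} and \citet{PT01}, applied to $\int_s^Te^{-\lambda(T-z)}\mathrm{d}B_z$, gives
\begin{equation}\label{Psi}
Y=e^{-\lambda(T-s)}\bar A_s+\int_0^s\Psi\dd B,\qquad
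\Psi(v)=\frac{\sin\pi d}{\pi}\,v^{-d}(s-v)^{-d}\int_s^T\frac{q(z)(z-s)^d}{z-v}\dd z .
\end{equation}
Define
\begin{equation}\label{beta}
\beta_0=d\int_s^T\frac{q(z)(z-s)^d}{z}\dd z,\qquad\beta_s=q(T)(T-s)^d-\int_s^Tq'(z)(z-s)^d\dd z .
\end{equation}

\begin{lemma}\label{weights}
Let $w=\lambda\Psi-\Psi'$. For a constant $c_1$, we have $Y=\cY(\bar A)$, where
\[
\cY(x):=c_1x(s)+\int_0^sw(v)\Big(x(v)-\frac vs\,x(s)\Big)\dd v .
\]
The function $w$ is continuous on $(0,s)$, and
\[
w_0:=\lim_{v\downarrow0}v^aw(v)=\frac{\sin\pi d}{\pi s^d}\beta_0,\qquad
w_s:=\lim_{v\uparrow s}(s-v)^aw(v)=-\frac{\sin\pi d}{\pi s^d}\beta_s .
\]
If $H>1/2$, then $\Psi>0$ and $w_0>0>w_s$.
\end{lemma}
\begin{proof}
Near $0$, $v^d\Psi(v)$ is smooth, which gives $w_0$. With $x=s-v$, we have $\Psi(v)=\pi^{-1}\sin(\pi d)v^{-d}J(x)$, where $J(x)=\int_0^{(T-s)/x}q(s+xy)y^d(1+y)^{-1}\mathrm{d}y$. Hence $J(x)=O(1+x^{-d})$ and
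\[
-x^aJ'(x)=\frac{q(T)(T-s)^a}{T-v}-\int_s^T\frac{q'(z)(z-s)^a}{z-v}\dd z\longrightarrow\beta_s\qquad(x\downarrow0),
\]
which gives $w_s$. In (\ref{Psi}), write $\mathrm{d}B=\mathrm{d}\bar A+\lambda\bar A\dd v$ and $\bar A_v=A^\circ_v+(v/s)\bar A_s$. Integrate $\int\Psi\dd A^\circ$ by parts on $[\epsilon,s-\epsilon]$. The boundary terms vanish as $\epsilon\to0$, since $\|A_v^\circ\|\le C\min(v,s-v)^H$. This proves $Y=\cY(\bar A)$. The signs follow because $\beta_s=d\int_s^Tq(z)(z-s)^{d-1}\mathrm{d}z$ for $d>0$.
\end{proof}

\section{Main results}\label{sec3}

\subsection{Prediction of fractional Brownian motion and related processes}

Near either end of the window, the weight $w$ is close to a multiple of a pure power. The following lemma computes the sampling error of this power exactly. In its statement the mesh is $1$, and $P_\infty$ is the projection onto the closed span of $B_1,B_2,\dots$.

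\begin{lemma}\label{edge}
Let $Z=\int_0^\infty t^{-a}(B_t-B_t^\lin)\dd t$, which converges in $L^2(\PP)$ by Lemma~\ref{cells}, and let $Z_*=(I-P_\infty)Z$. Then $\|Z_*\|^2=c_H\Gamma(-d)^2\theta_H$, and $\theta_H>0$.
\end{lemma}
\begin{proof}
We compute one sampling error in two ways. Let
\[
\varphi(t)=\frac1{\Gamma(1-d)}\Big(t^{-d}-\int_0^ty^{-d}e^{y-t}\dd y\Big),
\]
whose Laplace transform is $p^d/(1+p)$. We have $\varphi'(t)=t^{-a}/\Gamma(-d)-\varphi(t)$. Two integrations by parts give $\varphi(t)=O(t^{-a})$ and $\varphi'(t)=O(t^{-a-1})$ as $t\to\infty$. Hence $Y_*=\int_0^\infty\varphi'(t)B_t\dd t$ converges absolutely in $L^2(\PP)$. Let $\rho(h)$ be its squared distance from the closed span of $B_h,B_{2h},\dots$. By self-similarity,
\[
\frac{\rho(h)}h=\Big\|(I-P_\infty)\int_0^\infty h^a\varphi'(ht)(B_t-B^\lin_t)\dd t\Big\|^2 .
\]
The weights $h^a\varphi'(ht)$ are bounded by $Ct^{-a}$ and tend to $t^{-a}/\Gamma(-d)$. Lemma~\ref{cells} and dominated convergence give
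\begin{equation}\label{firstway}
\rho(h)/h\to\|Z_*\|^2/\Gamma(-d)^2\qquad(h\to0).
\end{equation}

On the other hand, the spectral image of $Y_*$ is $\int_0^\infty\varphi'(t)(e^{-itx}-1)\dd t=(ix)^a/(1+ix)$. Thus $\|Y_*\|^2=c_H/2$. Closing the contour in the upper half-plane, we find for $t\ge0$ that
\[
\langle Y_*,B_t\rangle=\frac{c_H}{2\pi}\int_\R\frac{(-ix)^{-a}(e^{itx}-1)}{1+ix}\dd x=c_H(e^{-t}-1).
\]
So the increments $X_n=B_{(n+1)h}-B_{nh}$, $n\ge0$, satisfy $\langle Y_*,X_n\rangle=-c_H(1-r)r^n$ with $r=e^{-h}$. Their spectral density with respect to $\mathrm{d}x/2\pi$ is the $2\pi$-periodic function $F(x)=c_Hh^{2H}|x|^{-2d}\gamma_H(x)$. Szeg\H{o}'s theorem \citep[Chapter~3]{GS} states that, over polynomials $p$,
\[
\sup_p\frac{|p(r)|^2}{\frac1{2\pi}\int_{-\pi}^\pi|p(e^{ix})|^2F(x)\dd x}=\frac{e^{-\mathcal P}}{1-r^2},
\]
where $\mathcal P$ is the Poisson integral of $\log F$ at $r$. The Poisson kernel at $e^{-h}$ is a periodized Cauchy kernel, so
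\[
\mathcal P=\frac h\pi\int_\R\frac{\log F(x)}{h^2+x^2}\dd x=\log(c_Hh)+2\theta_Hh+o(h).
\]
Here $x^{-2}\log\gamma_H(x)$ is integrable, because $\log\gamma_H(x)=O(|x|^{\min(2,2a)})$ at $0$. Therefore
\[
\rho(h)=\frac{c_H}2-c_H^2\tanh(h/2)\,e^{-\mathcal P}=c_H\theta_Hh+o(h),
\]
and comparison with (\ref{firstway}) gives the formula. Finally, if $\eta^B$ is a nonnegative smooth bump in $(0,1)$, then $\langle Z_*,\eta\rangle=\int t^{-a}\eta^B>0$. Hence $Z_*\ne0$.
\end{proof}

\begin{proposition}\label{sharp}
Let $R$ be given by (\ref{model}), where $H\ne1/2$ and $f$ is strictly monotone with polynomial growth. Then
\[
\lim_{N\to\infty}N\Delta_N=\theta_H\,\kappa_H^2\,s^{2-2H}\big(\beta_0^2+\beta_s^2\big)\,\E\big[g'(Y)^2\big]\in(0,\infty),
\]
with $\theta_H$ as in (\ref{theta}) and $\beta_0,\beta_s$ as in (\ref{beta}).
\end{proposition}
\begin{proof}
Observing $R$ is the same as observing $A$. Let $Y_N=\E[Y\mid\cF^{D,A,N}_s]$ and $\delta_N=\|Y-Y_N\|^2$. By Lemmas~\ref{weights} and~\ref{compact},
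\[
\delta_N^{1/2}=\sup\Big\{\int_0^sw\,\eta^B:\ \eta\in\HH_s,\ \eta^B(t_i)=0\text{ for all }i,\ \|(I+\cV)\eta\|\le1\Big\}.
\]
Let $Q_N$ be the projection of $\HH_s$ onto the orthogonal complement of $B_{t_1},\dots,B_{t_N}$. Since $Q_N\to0$ strongly and $\cV$ is compact, $\cV Q_N\to0$ in operator norm. Hence $\delta_N\sim\|Q_N\int_0^sw(B-B^\lin)\|^2$. Rescaling to mesh $1$, we get
\[
\frac{\delta_N}h\sim\Big\|(I-P_N)\int_0^Nh^aw(ht)(B_t-B_t^\lin)\dd t\Big\|^2,
\]
where $P_N$ projects onto the span of $B_1,\dots,B_N$.

Let $U_N$ be the unitary map of $\HH$ with $U_NB_t=B_{N-t}-B_N$. It commutes with $P_N$. Split the last integral at $N/2$. By Lemma~\ref{weights}, Lemma~\ref{cells} and dominated convergence, it equals $w_0Z+w_sU_NZ+o(1)$ in $L^2(\PP)$. Applying $I-P_N$ gives $w_0Z_*+w_sU_NZ_*+o(1)$. On spectral images, $U_N$ acts by $k(x)\mapsto e^{-iNx}k(-x)$. So $\langle Z_*,U_NZ_*\rangle\to0$ by the Riemann-Lebesgue lemma. Lemma~\ref{edge} and the identity $\Gamma(-d)\sin(\pi d)/\pi=-1/\Gamma(a)$ now yield
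\begin{equation}\label{deltaN}
\delta_N/h\to c_H\Gamma(-d)^2\theta_H(w_0^2+w_s^2)=\theta_H\kappa_H^2s^{-2d}(\beta_0^2+\beta_s^2).
\end{equation}
The Gaussian variable $Y-Y_N$ is independent of the observations. By Taylor's formula, $\Delta_N=\E\Var(g(Y)\mid Y_N)=\delta_N\E[g'(Y)^2]+O(\delta_N^{3/2})$. The limit is positive because $\beta_0\ne0$ and $g$ is strictly monotone.
\end{proof}

\begin{remark}
Let $m$ be the regression function of $R_T$ on $X=(R_{t_1},\dots,R_{t_N})$. Let $m_n$ be any estimate of it built from independent training paths, for instance a neural network. By orthogonality,
\[
\E\big(m_n(X)-\E[R_T\mid\cF_s^{C,R}]\big)^2=\E\int|m_n-m|^2\dd\mathbf P_X+\Delta_N .
\]
Thus $\Delta_N$ is exactly the error that remains after consistent training.
\end{remark}

\subsection{Prediction of the nonnegative fractional Cox-Ingersoll-Ross process}

We now take $a_0>0$ and $f(x)=(x^+)^2$, since the factor $\sigma^2/4$ only changes constants. Write
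\[
\cG_N=\sigma\{A_{t_i}^+,\ i\le N\},\qquad\cG^b=\sigma\{A_t\vee b,\ t\le s\},\qquad e(\mathcal A)=\E\big(G-\E[G\mid\mathcal A]\big)^2 .
\]
Then $\Delta_N=e(\cG_N)-e(\cG^0)$. For the upper bound, we show that sampling costs about as much as moving the censoring level $b$ by the oscillation of $A$ on a cell.

Fix a large constant $C_1$, and put $\varepsilon=C_1h^H\sqrt{\log N}$ and $t_*=(C_1^2\log N)^{-1/(2H)}$. Let $\Omega_N$ be the event that $A>a_0/2$ on $[0,t_*]$ and
\[
|A_t-A_{t'}|\le\varepsilon\max(1,|t-t'|/h)^H\qquad\text{for all }t,t'\in[0,s].
\]
Gaussian concentration, with a union bound over cells and pairs of grid points, gives $\PP(\Omega_N^c)\le N^{-8}$. Write $\mathcal A\preceq\mathcal B$ if every $\mathcal A$-measurable variable agrees on $\Omega_N$ with a $\mathcal B$-measurable one. Then
\begin{equation}\label{order}
\mathcal A\preceq\mathcal B\quad\Longrightarrow\quad e(\mathcal B)\le e(\mathcal A)+C/N .
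\end{equation}
Indeed, $G$ has all moments, so it suffices to use as a predictor the $\mathcal B$-measurable variable that agrees with $\E[G\mid\mathcal A]$ on $\Omega_N$, truncated at $\pm N$.

\begin{lemma}\label{level}
For all $b\in\R$, we have $|e(\cG^b)-e(\cG^0)|\le C|b|\sqrt{\log N}+C/N$.
\end{lemma}
\begin{proof}
We may assume that $|b|\sqrt{\log N}\le1$, so $|b|<a_0/2$. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. By Lemma~\ref{compact} and scaling, $\chi(t/t_*)=\xi^A(t)$ on $[0,s]$ for some $\xi\in\HH_s$ with $\|\xi\|\le Ct_*^{-H}\le C\sqrt{\log N}$. Let $\cG'$ be generated by $(A-b\xi^A)^+$ on $[0,s]$. Since $A\vee b\xi^A=A\vee b$ on $\Omega_N$, (\ref{order}) gives $|e(\cG')-e(\cG^b)|\le C/N$. Write $\E[G\mid\cG^0]=\Phi(A^+)$. By the Cameron-Martin formula and H\"older's inequality,
\[
e(\cG')\le\E\big(G-\Phi((A-b\xi^A)^+)\big)^2
=\E\Big[e^{-b\xi-b^2\|\xi\|^2/2}\big(g(Y+b\langle Y,\xi\rangle)-\Phi(A^+)\big)^2\Big]\le e(\cG^0)+C\|b\xi\| .
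\]
The opposite shift, applied to $\E[G\mid\cG']$, gives $e(\cG^0)\le e(\cG')+C\|b\xi\|$.
\end{proof}

We next introduce observers who see the samples and part of the path. For $b\ge0$, let $K_b$ be the union of the cells in $[0,s]$ at both of whose endpoints $A$ exceeds $b$. Let $U_{b,k}=\{t\in[0,s]:\dist(t,K_b)\le2^kh\}$ for $k\ge0$. These random sets are $\cG_N$-measurable. Define
\[
\cK_b=\cG_N\vee\sigma\{A_t\one_{\{t\in K_b\}}\},\qquad\cK_{b,k}=\cG_N\vee\sigma\{A_t\one_{\{t\in U_{b,k}\}}\},\qquad v_{b,k}=e(\cK_b)-e(\cK_{b,k}).
\]
The following lemma bounds the gain from seeing the path on $K_b$ by the further gains from seeing it on neighbourhoods of $K_b$.

\begin{lemma}\label{key}
For all $b\ge0$ and all integers $m\ge1$, with $C$ independent of $b$ and $m$,
\[
\big(e(\cG_N)-e(\cK_b)\big)^{1/2}\le Ch^{1/2}+Cv_{b,m}^{1/2}+C\sum_{k>m}2^{-k/2}v_{b,k}^{1/2}.
\]
\end{lemma}
\begin{proof}
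We use the inequality of \citet{BL}: under a standard Gaussian law on $\R^n$ conditioned on a convex set, $\Var\phi\le\E|\nabla\phi|^2$ for smooth $\phi$.

Fix a set $P$ of indices and a union of cells $K$, and work on the event of $\cG_N$ that $\{i:A_{t_i}>0\}=P$ and $K_b=K$. We may assume $K\ne\emptyset$, since otherwise nothing new is observed. Let $\Sp_0$ be the span of $\bar A_{t_i}$, $i\in P$, and let $\Sp$ be the closed span of $\Sp_0$ and $\bar A_t$, $t\in K$. Let $E=\{A_{t_i}\le0\text{ for all }i\notin P\}$. On our event, conditioning on $\cG_N$ is conditioning on $\Sp_0$ and $E$, and conditioning on $\cK_b$ is conditioning on $\Sp$ and $E$. Since $E$ is convex, the Brascamp-Lieb inequality applies to both conditional laws. Moreover,
\[
\E[G\mid\cK_b]=\Phi:=\frac{\E[G\one_E\mid\Sp]}{\PP(E\mid\Sp)} .
\]
The variables $A_{t_i}$, $i\notin P$, have a nondegenerate law given $\Sp$, as one sees by taking for $\xi^A$ narrow bumps at these points. Hence $\Phi$ is a smooth function of finitely many elements of $\Sp$. Therefore
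\begin{equation}\label{poincare}
\Var(\Phi\mid\cG_N)\le\E\big[\sup\nolimits_\eta|\partial_\eta\Phi|^2\mid\cG_N\big],
\end{equation}
where $\eta$ runs over the unit vectors of $\Sp\ominus\Sp_0$, and $\partial_\eta$ is the derivative along the shift $A\mapsto A+t\eta^A$.

Such an $\eta^A$ vanishes at the endpoints of all cells of $K$. By Lemmas~\ref{cells} and~\ref{compact}, the function $z=\eta^A\one_K$ satisfies $|z|_a\le C$, and $z=\zeta^A$ on $[0,s]$ for some $\zeta\in\HH_s$ with $\|\zeta\|\le C$. Notice that $\zeta-\eta\perp\Sp$. Also, the shift by $\zeta$ changes no grid value, so it preserves $E$. Write the shift by $\eta$ as the shift by $\zeta$ followed by the shift by $\eta-\zeta$. Given $\Sp$, the second shift can be replaced by its Cameron-Martin density. Differentiating, we obtain
\[
\partial_\eta\E[G\one_E\mid\Sp]=\E\big[(\partial_\zeta G-(\zeta-\eta)G)\one_E\mid\Sp\big],
\]
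and the same identity with $1$ in place of $G$. Thus
\begin{equation}\label{gradient}
\partial_\eta\Phi=\langle Y,\zeta\rangle\,\E[g'(Y)\mid\cK_b]-\Cov(G,\zeta\mid\cK_b).
\end{equation}
Since $\zeta$ is orthogonal to all $\bar A_{t_i}$, (\ref{deltaN}) gives $|\langle Y,\zeta\rangle|\le Ch^{1/2}$.

For $\xi\in\HH_s$, the Brascamp-Lieb inequality gives $\Var(\xi\mid\cK_b)\le\|\xi\|^2$. So, for each value of the observation, there is a vector $V\in\HH_s$ with $\Cov(G,\xi\mid\cK_b)=\langle V,\xi\rangle$ for all $\xi$. Let $\Pi_k$ project onto the closed span of $\bar A_t$, $t\in U_{b,k}$. For $\xi$ in this span, $G$ can be replaced by $\E[G\mid\cK_{b,k}]$ in the covariance. Hence
\begin{equation}\label{local}
\|\Pi_kV\|^2\le\Var\big(\E[G\mid\cK_{b,k}]\mid\cK_b\big),
\end{equation}
and the right side has expectation $v_{b,k}$. Now $V=\Pi_mV+\sum_{k>m}V_k$ with $V_k=(\Pi_k-\Pi_{k-1})V$. We have $V_k=0$ once $2^{k-1}h\ge s$, and $V_k^A=0$ on $U_{b,k-1}$. By Lemma~\ref{localization} in the appendix,
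\[
|\langle V,\zeta\rangle|\le C\|\Pi_mV\|+C\sum_{k>m}2^{-k/2}\|\Pi_kV\| .
\]
The constants do not depend on $P$, $K$ or $\eta$. Insert this bound and (\ref{local}) into (\ref{gradient}) and (\ref{poincare}), take expectations, and apply Minkowski's inequality.
\end{proof}

\begin{proposition}\label{upper}
Let $R=\sigma^2(A^+)^2/4$ with $a_0>0$ and $H\ne1/2$. Then $\Delta_N\le CN^{-H}\log N$.
\end{proposition}
\begin{proof}
We absorb the right side of Lemma~\ref{key} by a suitable choice of $b$, in the spirit of the hole-filling argument of \citet{Wi}. Put $\varepsilon_k=2^{kH}\varepsilon$ and $\ell=N^{-H}\log N$. On $\Omega_N$, we have $A>b-\varepsilon_k$ on $U_{b,k}$ and $A\le b+\varepsilon$ outside $K_b$. Consequently,
\begin{equation}\label{three}
\cK_{b,k}\preceq\cG^{-\varepsilon_k},\qquad\cK_{b,k}\preceq\cK_{b-\varepsilon_k}\ \text{ if }b\ge\varepsilon_k,\qquad\cG^{b+\varepsilon}\preceq\cK_b .
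\end{equation}
The first relation, (\ref{order}) and Lemma~\ref{level} give
\begin{equation}\label{far}
v_{b,k}\le e(\cG_N)-e(\cK_{b,k})\le\Delta_N+C2^{kH}\ell .
\end{equation}
In particular, $e(\cG_N)-e(\cK_0)\le\Delta_N+C\ell$. The function $b\mapsto e(\cK_b)$ is nondecreasing and at most $e(\cG_N)$. So one of the levels $b=j\varepsilon_m$, $1\le j\le m$, satisfies
\[
e(\cK_b)-e(\cK_{b-\varepsilon_m})\le(\Delta_N+C\ell)/m .
\]
For this $b$, the second relation in (\ref{three}) gives $v_{b,m}\le\Delta_N/m+C\ell$. The third relation and Lemma~\ref{level} give $e(\cK_b)\le e(\cG^0)+C_m\ell$, where $C_m$ depends on $m$. Since $\sum_k2^{-k(1-H)/2}<\infty$, Lemma~\ref{key} and (\ref{far}) yield
\[
\Delta_N\le e(\cG_N)-e(\cK_b)+C_m\ell\le C\big(m^{-1}+2^{-m}\big)\Delta_N+C_m'\ell .
\]
Fix $m$ so large that the coefficient of $\Delta_N$ on the right is at most $1/2$.
\end{proof}

We now show that the exponent cannot be improved for $H>1/2$, the range in which the fCIR process is defined. Suppose that the path falls steeply through zero shortly before time $s$. An observer of the samples expects it to stay far below zero. If it returns just above zero between two grid points, then only the continuous observer revises the forecast.

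\begin{proposition}\label{lower}
Let $R=\sigma^2(A^+)^2/4$ with $a_0>0$ and $H>1/2$. Then $\Delta_N\ge cN^{-H}(\log N)^{-1/2}$ for all large $N$.
\end{proposition}
\begin{proof}
Here $g\ge0$ is increasing and $g(My)/M^2\to y^2$ for $y>0$ as $M\to\infty$. Let $\|\cdot\|_*$ be the norm of $C^{1/2}[0,s]$. By Lemma~\ref{weights}, $\cY$ is defined on all $x$ with $x(0)=0$ and $\|x\|_*<\infty$, and it is continuous under uniform convergence on $\|\cdot\|_*$-bounded sets.

\emph{Step 1: a falling path.} We construct $s_1<s$ and $\xi\in\HH_{s_1}$ such that $w<0$ on $(s_1,s)$ and $u=\xi^A$ satisfies
\begin{equation}\label{profile}
u>0\text{ on }(0,s_1),\qquad u<0\text{ on }(s_1,s],\qquad y_1:=\int_0^swu^+>\max(y_0,0),
\end{equation}
where $y_0:=\cY(u)=\langle Y,\xi\rangle$. Since $w>0$ near $0$, there is a smooth $x$, positive on $(0,s)$, with $x(0)=x(s)=0$, $x'(s)=-1$ and $\int wx>0$. Choose $\xi\in\HH_{s_1}$ with $u(t)=x(ts/s_1)$ on $[0,s_1]$. For $t>s_1$, the prediction formula for $B$ gives
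\[
(\xi^B)'(t)=\frac{\sin\pi d}\pi\int_0^{s_1}\Big(\frac{t(t-s_1)}{v(s_1-v)}\Big)^d\,\frac{(\xi^B)'(v)}{t-v}\dd v .
\]
As $s_1\uparrow s$, this positive kernel converges weakly to the unit mass at $s$, uniformly in $t\in(s_1,s]$. To see this, substitute $s_1-v=(t-s_1)y$ and use $\int_0^\infty y^{-d}(1+y)^{-1}\mathrm{d}y=\pi/\sin\pi d$. Since $(\xi^B)'=u'+\lambda u$ and $u(s_1)=0$, it follows that $u'\to-1$ uniformly on $(s_1,s]$. Also $y_1\to\int wx>0$. So for $s_1$ close to $s$, we have $w<0$ on $(s_1,s)$ and the negative part $u^-$ is nondecreasing. Undoing the integration by parts in Lemma~\ref{weights},
\[
y_1-y_0=\cY(u^-)=e^{-\lambda(T-s)}u^-(s)+\int_{s_1}^s\Psi\,\big((u^-)'+\lambda u^-\big)\dd v>0 .
\]
This proves (\ref{profile}). Fix $y',y''$ with $\max(y_0,0)<y'<y''<y_1$.

\emph{Step 2: the discrete forecast is low.} Write $\E[G\mid\cG_N]=\Phi_N(A)$, where $\Phi_N$ depends only on the censored samples. We claim that
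\begin{equation}\label{low}
\lim_{M\to\infty}\limsup_{N\to\infty}\PP\big(\Phi_N(A+Mu)>g(My')+1\big)=0 .
\end{equation}
Choose $p,\vartheta>0$ with $p(y'-y_0)-p^2\|Y\|^2/2=3\vartheta$. Approximate $\xi$ by a finite combination $\xi'$ of values of $\bar A$ at points of $(0,s_1)$, so closely that
\[
\langle\xi',\xi\rangle>\|\xi\|^2-\vartheta,\qquad\|\xi'+pY\|^2<\|\xi+pY\|^2+2\vartheta .
\]
Moving these points to the nearest grid points gives $\xi_N\to\xi'$. Let $E_N\in\cG_N$ be the event that $A$ is positive at those grid points and $\xi_N>M(\|\xi\|^2-\vartheta)$. Since $u>0$ on $(0,s_1)$, we have $\limsup_N\PP(A+Mu\notin E_N)\to0$ as $M\to\infty$. Moreover, $\Phi_N\le g(My')+\E[G\one_{\{Y>My'\}}\mid\cG_N]$. By Markov's inequality, for $M\ge1$ and large $N$,
\begin{align*}
\PP\big(E_N,\ \Phi_N>g(My')+1\big)&\le\E\big[G\one_{E_N}\one_{\{Y>My'\}}\big]
\le e^{-M^2(\|\xi\|^2-\vartheta+py')}\,\E\big[Ge^{M(\xi_N+pY)}\big]\\
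&\le CM^2e^{-M^2(\|\xi\|^2/2+\vartheta)} .
\end{align*}
Now (\ref{low}) follows from (\ref{CM}), applied to $M\xi$ with $L=\vartheta M^2/2$.

\emph{Step 3: the continuous forecast is high after a return to zero.} Fix $s_1<s_2<s_3<s$ and a smooth $\psi$ with values in $[0,1]$, equal to $0$ on $[0,s_2]$ and to $1$ on $[s_3,s]$. For every $\Lambda>0$, there is $\delta\in(0,s-s_3)$ such that
\[
x(0)=0,\quad\|x\|_*\le\Lambda,\quad\|x^+-u^+\|_\infty\le2\delta,\quad\max_{[s-\delta,s]}x\ge-\delta\quad\Longrightarrow\quad\cY(x)>y'' .
\]
Otherwise the Arzel\`a-Ascoli theorem gives $x$ with $x^+=u^+$, $x(s)=0$ and $\cY(x)\le y''$. But such an $x$ is negative only where $w<0$, so $\cY(x)=\int wx\ge y_1$, a contradiction.

Let $J=[s-\delta,s]$, $0<\tau\le1$ and $M\ge\max(1,a_0/\delta)$. Consider the event
\[
D=\big\{\|A^+-Mu^+\|_\infty\le\delta M,\ \ 0<\max\nolimits_JA<\tau\big\}\in\cG^0 .
\]
Taking $x=\bar A/M$ shows that on $D$, either $Y>My''$ or $\|\bar A\|_*>\Lambda M$. Write $\psi=\xi_\psi^A$ and $\bar A=A'+\xi_\psi\psi/\|\xi_\psi\|^2$, with $A'$ independent of $\xi_\psi$. Given $A'$, the condition $0<\max_JA<\tau$ confines $\xi_\psi$ to an interval of length $C\tau$. If $\|\bar A\|_*>\Lambda M$, then $\|A'\|_*>\Lambda M/2$ or $|\xi_\psi|>c\Lambda M$. Fernique's theorem and the Gaussian density of $\xi_\psi$ give
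\[
\PP(D,\ Y\le My'')\le C\tau e^{-c_2\Lambda^2M^2},
\]
where $C$ and $c_2>0$ do not depend on $\Lambda,\delta,M,\tau$. By Markov's inequality, for large $M$,
\begin{equation}\label{high}
\E[G\mid\cG^0]\ge(1-M^{-1})\,g(My'')\ge g(My')+2
\end{equation}
on $D$, except on an event of probability at most $CM\tau e^{-c_2\Lambda^2M^2}$.

\emph{Step 4: returns missed by the grid.} Let $\Theta=D\cap\{\Phi_N\le g(My')+1\}$, regarded as a set of paths. Put $u_1(t)=(1-\psi(t))u(t)+\psi(t)(t-s)$. By Lemma~\ref{compact}, $u_1=\xi_1^A$ for some $\xi_1\in\HH_s$. It equals $u$ on $[0,s_2]$, is negative on $[s_2,s)$ and vanishes at $s$. Let $X=A+Mu_1$, and consider the three events
\[
\|A\|_\infty+|\xi_1|+|\xi_\psi|\le L,\qquad\Phi_N(A+Mu)\le g(My')+1,\qquad\max_JX-\max_{J\cap h\mathbb Z}X\ge\tau .
\]
Fix $L$ so that the first has probability at least $3/4$. By (\ref{low}), so has the second when $M$, and then $N$, is large. The law of $X-a_0$ on $[0,s]$ is equivalent to that of $B$, by the Girsanov theorem for the fOU process \citep{KL} and the Cameron-Martin formula. So by Lemma~\ref{gap} in the appendix, the third event has probability at least $3/4$ for large $N$ if $\tau=c_3h^H/\sqrt{\log N}$, with $c_3=c_3(M,\delta)>0$ small.

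Suppose that all three events hold. Then $|\max_JX|\le L$. Let $\nu$ be any number with $0<\max_JX+\nu<\tau$, so $|\nu|\le L+1$. For large $M$, the path $X+\nu\psi$ is negative on $[s_2,s-\delta]$ and at the grid points of $J$, and it equals $A+Mu$ on $[0,s_2]$. The path $A+Mu$ is negative on $[s_2,s]$. Thus the two paths have the same censored samples. Moreover, $\|(X+\nu\psi)^+-Mu^+\|_\infty\le2L+1\le\delta M$. Hence $X+\nu\psi\in\Theta$. Integrating over $\nu$ and using (\ref{CM}), we obtain
\[
\frac\tau4\le\int_{-L-1}^{L+1}\PP\big(A+Mu_1+\nu\psi\in\Theta,\ |\xi_1|+|\xi_\psi|\le L\big)\dd\nu\le e^{C_2M^2}\,\PP(A\in\Theta),
\]
where $C_2$ does not depend on $\Lambda,\delta,M,N$.

Choose $\Lambda$ with $c_2\Lambda^2>C_2$, then $\delta$, then $M$ large, and finally $c_3$. By (\ref{high}), for all large $N$ the two forecasts differ by at least $1$ with probability at least $\tau e^{-C_2M^2}/8$. This is the required bound.
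\end{proof}

\begin{remark}
Propositions~\ref{upper} and~\ref{lower} prove (\ref{twosided}). They determine the exponent but leave a gap of $(\log N)^{3/2}$. The lower bound uses $w<0$ near $s$, and we do not claim it for $H<1/2$.
\end{remark}

\section{Examples}\label{sec4}

\subsection{Fractional Brownian motion}

Let $\lambda=0$ and $f(x)=x$. Comparing (\ref{beta}) with (\ref{kernel}), Proposition~\ref{sharp} becomes
\[
\Delta_N\sim\theta_H\,\frac sN\Big[K_H(T,s)^2+\Big(\kappa_H\Big(\frac{T(T-s)}s\Big)^{H-1/2}-K_H(T,s)\Big)^2\Big].
\]
A continuous observer who stops at time $s-\theta_Hh$ loses $\int_{s-\theta_Hh}^sK_H(T,v)^2\mathrm{d}v$, which is asymptotic to the first term. In this sense sampling acts as a delay of $\theta_H$ steps, although $B_s$ itself is observed. The second term is the loss at the beginning of the window. At $H=1/2$, formula (\ref{theta}) gives $\gamma_H\equiv1$ and $\theta_H=0$, in agreement with the Markov property.

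\citet{ZH} reported that the simulated MSE hardly changes between $N=2^9$ and $N=2^{16}$, which is consistent with a loss of order $1/N$. They also saw faster convergence for $H=0.1$ and $H=0.3$ on individual paths. In mean square, the exponent is the same for every $H\ne1/2$, and only the constant changes.

\subsection{Fractional Cox-Ingersoll-Ross process}

Let $H>1/2$ and $a_0>0$. Both $f_1(x)=\sigma^2x|x|/4$ and $f_2(x)=\sigma^2(x^+)^2/4$ satisfy $f'=\sigma\sqrt{|f|}$ and $xf'=2f$. By the pathwise chain rule, $f_1(A)$ and $f_2(A)$ both solve
\[
\mathrm{d}R_t=-2\lambda R_t\dd t+\sigma\sqrt{|R_t|}\dd B^H_t,\qquad R_0=\sigma^2a_0^2/4,
\]
and they coincide until they first reach zero. For the signed solution $f_1(A)$, the loss is asymptotic to a constant over $N$. For the nonnegative solution $f_2(A)$, it is $N^{-H+o(1)}$. Thus the number of observations needed to bring the loss below $\epsilon$ is of order $\epsilon^{-1}$ for the first solution and $\epsilon^{-1/H+o(1)}$ for the second.

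\section{Conclusions}\label{sec5}

In this paper, we measured the distance between predictions based on discrete and on continuous observations. When the observed process determines the underlying fOU process pointwise, the loss is an explicit constant over $N$ to first order, and it arises at the two ends of the window. For the nonnegative fCIR process, the grid misses short returns above zero that change the forecast substantially, and the loss is $N^{-H}$ up to logarithmic factors. These losses are lower bounds for every method that uses the same observations, including deep neural networks. It remains open whether $N^H\Delta_N$ converges in the second case.

\appendix
\section{}\label{app}

The first lemma shows that a perturbation of the path between grid points interacts only weakly with distant parts of the path.

\begin{lemma}\label{localization}
Let $K\subset[0,s]$ be a union of cells. Let $z$ vanish on $h\mathbb Z$ and outside $K$, with $|z|_a\le1$, and let $\zeta\in\HH_s$ satisfy $\zeta^A=z$ on $[0,s]$. Let $h\le r\le s$. If $\xi\in\HH_s$ and $\xi^A=0$ on $U=\{t\in[0,s]:\dist(t,K)\le r\}$, then
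\[
|\langle\zeta,\xi\rangle|\le C(h/r)^{1/2}\|\xi\|,
\]
with $C$ independent of $K$ and $r$.
\end{lemma}
\begin{proof}
Let $\|\xi\|=1$ and $u=\xi^B$. Then $u$ is constant on each interval contained in $U$. Define $\zeta_1,\zeta_2\in\HH$ by $\zeta_1^B=z$ and $\zeta_2^B=\int_0^\cdot z$ on $\R$. Then $\langle\zeta,\xi\rangle=\langle\zeta_1+\lambda\zeta_2,\xi\rangle$. By Lemma~\ref{cells}, $\|z\|_{L^2}\le Ch^a$, and hence also $\|\hat z\|_\infty\le Ch^a$. Splitting $\|\zeta_2\|^2=c\int|x|^{2d}|\hat z|^2$ at $|x|=1$ and $|x|=1/h$ gives $\|\zeta_2\|^2\le C(h^{2a}+h^2)\le Ch/r$.

It remains to bound $\langle\zeta_1,\xi\rangle$. Up to a constant factor, $|x|^{2a}$ equals $\int_0^\infty(1-\cos tx)t^{-1-2a}\mathrm{d}t$ if $a<1$, and $\int_0^\infty(\cos tx-1+t^2x^2/2)t^{-1-2a}\mathrm{d}t$ if $a>1$. Since $\int z'u'=0$ in the second case, Parseval's identity gives in both cases
\[
|\langle\zeta_1,\xi\rangle|\le C\int_0^\infty t^{-1-2a}\int_K|z(x)|\,|u(x+t)+u(x-t)-2u(x)|\dd x\dd t .
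\]
By Plancherel's theorem, the second difference has $L^2(\R)$ norm at most $Ct^a$. So the range $t\ge r/2$ contributes at most $C(h/r)^a$.

For $t<r/2$ and $x\in K$, the second difference equals
\[
(u(x+t)-u(s))\one_{\{x+t>s\}}+(u(x-t)-u(0))\one_{\{x-t<0\}} .
\]
The two terms are exchanged by the time reversal $B_t\mapsto B_{s-t}-B_s$, so we treat the first. It occurs only if $\dist(s,K)<r/2$. Then $[s-r/2,s]\subset U$, and $\xi$ is orthogonal to the increments of $B$ on this interval. Also, $\xi$ lies in the span of the increments of $W$ before time $s$. Hence $|u(s+y)-u(s)|^2$ is at most the difference between the prediction variances of $B_{s+y}-B_s$ given these two sets of increments. For $0<y<r/2$, this difference is
\[
\int_{r/2}^{r/2+y}K_H(r/2+y,v)^2\dd v-\kappa_H^2\frac{y^{2H}}{2H}\le C\frac{y^{2a}}r,
\]
because (\ref{kernel}) gives $K_H(t,v)=\kappa_H(t-v)^d(1+O(y/r))$ in this range. So the first term contributes at most
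\[
\frac C{\sqrt r}\int_K|z(x)|\int_0^\infty\frac{y^a\dd y}{(s-x+y)^{1+2a}}\dd x\le\frac C{\sqrt r}\int_K|z(x)|(s-x)^{-a}\dd x\le C(h/r)^{1/2},
\]
where the last step is Lemma~\ref{cells}.
\end{proof}

The second lemma bounds from below the amount by which the grid misses the maximum.

\begin{lemma}\label{gap}
For every compact interval $J\subset(0,\infty)$ of positive length,
\[
\lim_{\epsilon\downarrow0}\limsup_{N\to\infty}\PP\Big(\max_JB-\max_{J\cap h\mathbb Z}B<\frac{\epsilon h^H}{\sqrt{\log N}}\Big)=0 .
\]
\end{lemma}
\begin{proof}
Fix $m\ge2$, and divide the finer grid $(h/m)\mathbb Z$ into the classes $jh/m+h\mathbb Z$, $0\le j<m$. Let $p_j$ be the probability that the maximizer of $B$ over the finer grid in $J$, which is almost surely unique, lies in class $j$. By stationarity of the increments, $p_j$ is also the probability that the maximizer over the finer grid in $J-jh/m$ lies in class $0$. By the law of the iterated logarithm, $\max_JB$ is almost surely not attained at an endpoint. So these two maximizers coincide for large $N$. Thus $p_j-p_0\to0$ and $p_0\to1/m$.

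Let $M_0$ and $M'$ be the maxima of $B$ over the points of $J$ in class $0$ and in the other classes. Nazarov's inequality \citep{CCK} states that a Gaussian vector $(X_1,\dots,X_n)$ with variances at least $\sigma_0^2$ satisfies
\[
\PP\big(y<\max\nolimits_iX_i\le y+\tau\big)\le(\tau/\sigma_0)\big(\sqrt{2\log n}+2\big)\qquad\text{for all }y\in\R,\ \tau>0 .
\]
We apply it conditionally on the values in class $0$. Taking for $\xi^B$ a bump of radius $h/m$ shows that each conditional variance is at least $c(h/m)^{2H}$. Hence $\PP(M_0<M'\le M_0+\tau)\le C_m\tau h^{-H}\sqrt{\log N}$. The upper limit in the statement is therefore at most $1/m+C_m\epsilon$. Let $\epsilon\downarrow0$ and then $m\to\infty$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Acosta and Borthagaray(2017)]{AB} G.~Acosta and J.~P. Borthagaray. A fractional Laplace equation: regularity of solutions and finite element approximations. \emph{SIAM J. Numer. Anal.}, 55:472--495, 2017.
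\bibitem[Asmussen et~al.(1995)]{AGP} S.~Asmussen, P.~Glynn, and J.~Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.}, 5:875--896, 1995.
\bibitem[Bisewski and Jasnovidov(2021)]{BJ} K.~Bisewski and G.~Jasnovidov. On the speed of convergence of discrete Pickands constants to continuous ones. arXiv:2108.00756, 2021.
\bibitem[Borovkov et~al.(2016)]{BMNZ} K.~Borovkov, Y.~Mishura, A.~Novikov, and M.~Zhitlukhin. New and refined bounds for expected maxima of fractional Brownian motion. arXiv:1612.07842, 2016.
\bibitem[Brascamp and Lieb(1976)]{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
\bibitem[Broadie et~al.(1997)]{BGK} M.~Broadie, P.~Glasserman, and S.~Kou. A continuity correction for discrete barrier options. \emph{Math. Finance}, 7:325--349, 1997.
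\bibitem[Chernozhukov et~al.(2017)]{CCK} V.~Chernozhukov, D.~Chetverikov, and K.~Kato. Detailed proof of Nazarov's inequality. arXiv:1711.10696, 2017.
\bibitem[Chigansky and Kleptsyna(2025)]{CK} P.~Chigansky and M.~Kleptsyna. Asymptotic analysis of the finite predictor for fractional Gaussian noise. arXiv:2504.01562, 2025.
\bibitem[Duncan(2006)]{Du} T.~E. Duncan. Prediction for some processes related to a fractional Brownian motion. \emph{Statist. Probab. Lett.}, 76:128--134, 2006.
\bibitem[Fink et~al.(2013)]{FKZ} H.~Fink, C.~Kl\"uppelberg, and M.~Z\"ahle. Conditional distributions of processes related to fractional Brownian motion. \emph{J. Appl. Probab.}, 50:166--183, 2013.
\bibitem[Garcin(2021)]{Ga} M.~Garcin. Forecasting with fractional Brownian motion: a financial perspective. arXiv:2105.09140, 2021.
\bibitem[Grenander and Szeg\H{o}(1958)]{GS} U.~Grenander and G.~Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. University of California Press, 1958.
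\bibitem[Gripenberg and Norros(1996)]{GN} G.~Gripenberg and I.~Norros. On the prediction of fractional Brownian motion. \emph{J. Appl. Probab.}, 33:400--410, 1996.
\bibitem[Inoue(2008)]{In} A.~Inoue. AR and MA representation of partial autocorrelation functions, with applications. \emph{Probab. Theory Related Fields}, 140:523--551, 2008.
\bibitem[Kleptsyna and Le~Breton(2002)]{KL} M.~L. Kleptsyna and A.~Le~Breton. Statistical analysis of the fractional Ornstein-Uhlenbeck type process. \emph{Stat. Inference Stoch. Process.}, 5:229--248, 2002.
\bibitem[Lions and Magenes(1972)]{LM} J.-L. Lions and E.~Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications}, volume~I. Springer, 1972.
\bibitem[Neuenkirch(2008)]{Ne} A.~Neuenkirch. Optimal pointwise approximation of stochastic differential equations driven by fractional Brownian motion. \emph{Stochastic Process. Appl.}, 118:2294--2333, 2008.
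\bibitem[Pipiras and Taqqu(2001)]{PT01} V.~Pipiras and M.~S. Taqqu. Are classes of deterministic integrands for fractional Brownian motion on an interval complete? \emph{Bernoulli}, 7:873--897, 2001.
\bibitem[Pipiras and Taqqu(2017)]{PT17} V.~Pipiras and M.~S. Taqqu. \emph{Long-Range Dependence and Self-Similarity}. Cambridge University Press, 2017.
\bibitem[Siegmund(1979)]{Si} D.~Siegmund. Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.}, 11:701--719, 1979.
\bibitem[Stein(1995)]{St} M.~L. Stein. Predicting integrals of stochastic processes. \emph{Ann. Appl. Probab.}, 5:158--170, 1995.
\bibitem[Wang et~al.(2024)]{WYZ} X.~Wang, J.~Yu, and C.~Zhang. On the optimal forecast with the fractional Brownian motion. \emph{Quant. Finance}, 24:337--346, 2024.
\bibitem[Widman(1971)]{Wi} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Math.}, 5:299--308, 1971.
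\bibitem[Zheng and Han(2024)]{ZH} X.~Zheng and Y.~Han. Predicting path-dependent processes by deep learning. arXiv:2408.09941, 2024.
\end{thebibliography}

\end{document}
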